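\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Ca}{\mathcal{C}^{(1)}}
\newcommand{\Cb}{\mathcal{C}^{(2)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{s_{\max}}

\begin{document}

\title{Database Matching Under Multiple Hidden\\ Column Deletion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized database can be matched to a correlated one even if the latter has lost columns at unknown positions. Bak{\i}rta\c{s} and Erkip gave an achievable database growth rate for this problem. The capacity has since been found when all rows lose the same columns, but only bounds were known when groups of rows are sampled separately and then merged. Here the merged problem is solved for any number of groups of any sizes, with hidden group membership and partial deletion location information. Noise and replications are allowed. Each user has a sharp threshold, determined by the size of that user's group, and the largest fraction of users that can be matched is the fraction whose threshold exceeds the growth rate. The threshold is never below the Bak{\i}rta\c{s}--Erkip rate. In their deletion model, $2^{n\rho}$ hidden patterns, each shared by many users, lower the achievable rate from $(1-\delta)H(X)$ by at most $[\rho-H_2(\alpha\delta)]^+$, where $\delta$ and $\alpha$ are the deletion and detection probabilities. For equal groups this loss is exact, until the rate falls to that of row-by-row matching.
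\end{abstract}

\section{Introduction}
\label{sec:intro}

Personal data are routinely released with the names removed. Attacks on real data sets \cite{sweeney,narayanan} have shown that the names can often be restored by comparing the release with a second source on the same people. It is therefore important to know exactly when such a comparison can succeed.

In \cite{cullina}, Cullina \textit{et al.} studied the exact alignment of two correlated random databases. In \cite{shirani}, Shirani \textit{et al.} found how fast the number of rows may grow with the number of columns if almost all rows are to be matched. In \cite{be21}, Bak{\i}rta\c{s} and Erkip let each column of one database be deleted with probability $\delta$, and each deletion be detected with probability $\alpha$. Their main theorem states that, for $\delta<1-1/|\mathfrak{X}|$, every growth rate below
\begin{align}
R_{\mathrm{BE}}=\Big[(1-\alpha\delta)&\Big(H(X)-H_2\Big(\frac{1-\delta}{1-\alpha\delta}\Big)\Big)\notag\\
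&-(1-\alpha)\delta\log(|\mathfrak{X}|-1)\Big]^+ \label{eq:be}
\end{align}
is achievable. Their scheme treats one row at a time, so the guarantee holds no matter which rows share a deletion pattern.

Later work has concentrated on two extremes. When all rows share one pattern, the capacity is $(1-\delta)H(X)$ \cite{bemarkov}. It is also known under noise and replications, given seeds \cite{bejournal,beagnostic}. When all patterns are independent, bounds are given in \cite{bejournal}, and the problem is that of a random code on a deletion channel. For uniform binary inputs, Han \textit{et al.} \cite{hos} improved the bounds on the rate of such codes, and Jeong and Pernice \cite{jp} proved that it is positive for all $\delta<1$. Its order as $\delta\to1$ is $(1-\delta)^3$ \cite{cubic}. Between the extremes lies the case in which subsets of rows are sampled separately and merged. It was raised in \cite{bemarkov}, and \cite{bejournal} bounds intermediate structures by means of the two extremes. The column histograms used in \cite{bemarkov} do not apply here, since a column of the merged database mixes different columns of the original.

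In this paper, we solve the merged problem. As an example, suppose that user activity is logged by many servers, each of which misses its own time slots. The logs are pooled and shuffled, so an attacker does not know which users shared a server. Some servers may handle one user and others exponentially many.

We replace \eqref{eq:be} by an exact threshold for every group size, with no restriction to $\delta<1-1/|\mathfrak{X}|$, and we prove a strong converse. For one group the threshold equals the capacity in \cite{bemarkov,bejournal}. For groups of size one it is the i.i.d.\ information rate of the channel, as Dobrushin's theorem \cite{dobrushin} would suggest. Our contribution is the range in between. In general the threshold involves information rates that can be computed to any precision but have no known closed form. We also give cases in which it is fully explicit.

Section \ref{sec:form} sets up the model. Section \ref{sec:rates} states the main theorem, derives it from two propositions, and gives its consequences. The propositions are proved in Sections \ref{sec:side} and \ref{sec:class}, and Section \ref{sec:concl} concludes.

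\medskip
\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. Vectors are bold, and $\bX_T=(\bX_l)_{l\in T}$. Logarithms are to base 2, and $H_2$ is the binary entropy function. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Problem Formulation}
\label{sec:form}

The definitions below extend those of \cite{be21,bejournal}. All alphabets are finite, and the distributions $p_X$, $p_{Y|X}$, $p_{S,A}$ are fixed and known.

\begin{defn}{(Unlabeled Database)}
$\Ca$ is an $m\times n$ matrix with i.i.d.\ entries of law $p_X$ on $\mathfrak{X}$. Its row $\bX_i$ belongs to user $i$. The \textit{growth rate} is $R=\lim_n\frac1n\log m\in(0,\infty)$.
\end{defn}

\begin{defn}{(Pattern)}
A \textit{pattern} $\bW=(\mathbf{S},\mathbf{A})$ consists of $n$ i.i.d.\ pairs $(S_t,A_t)\sim p_{S,A}$. Column $t$ is sampled $S_t\in\{0,\dots,\sm\}$ times, and $A_t$ is side information on $S_t$.
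\end{defn}

\begin{defn}{(Record)}
To form the \textit{record} of a row under $\bW$, repeat its $t$-th entry $S_t$ times, pass every copy independently through a channel $p_{Y|X}$ with output alphabet $\mathfrak{Y}$, and concatenate the outputs into a string $\bY$. The record is $\bZ=(\mathbf{A},\bY)$.
\end{defn}

We assume that $\mu=\E S>0$ and that $X$ and $Y$ are dependent, since otherwise a record is independent of its row. The \textit{deletion model} is the case $\sm=1$, $\Pr(S=0)=\delta$, $A\in\{0,1\}$ and $\Pr(A=1|S)=\alpha\mathbf{1}_{[S=0]}$. There $H(A)=H_2(\alpha\delta)$.

\begin{defn}{(Merged Database)}
Let $B_1,\dots,B_L$ be positive integers with sum $m$, depending arbitrarily on $n$. Draw the following independently of each other and of $\Ca$: patterns $\bW_1,\dots,\bW_L$, a uniform permutation $\pi$ of $[m]$, and a map $G:[m]\to[L]$ that is uniform subject to $|G^{-1}(g)|=B_g$ for all $g$. The \textit{merged database} is $\Cb=(\bZ_1,\dots,\bZ_m)$, where $\bZ_j$ is the record of $\bX_{\pi(j)}$ under $\bW_{G(j)}$, with independent noise for each $j$. We call $\pi(j)$ the \textit{owner} and $G(j)$ the \textit{group} of record $j$.
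\end{defn}

The model of \cite{be21} is the deletion model with $Y=X$ and $L=1$.

\begin{defn}{(Matched Fraction)}
A \textit{matching scheme} maps $(\Ca,\Cb)$ to $\hat\pi\in[m]^m$. The \textit{matched fraction} $\Phi_n$ is the maximum of $\frac1m\sum_j\Pr(\hat\pi(j)=\pi(j))$ over all schemes. Matching is \textit{successful} if $\Phi_n\to1$.
\end{defn}

In \cite{be21} a scheme guesses $\pi^{-1}$ instead. By the Cauchy--Schwarz inequality, choosing uniform preimages turns a guess of either map that is correct on a fraction $x$ into a guess of the other that is correct on an expected fraction at least $x^2$. So the limits $0$ and $1$ do not depend on this convention.

\begin{defn}{(Information Rates)}\label{def:rates}
Let $\bX_1,\bX_2,\dots$ be independent rows, and let $\bZ_l$ be the record of $\bX_l$ under one common pattern $\bW$. For $0\le s\le t$ and $b\ge1$, put
\begin{gather*}
h(s,t)=\lim_{n\to\infty}\tfrac1nH(\bZ_{[t]}|\bX_{[s]}),\\
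h_b=h(0,b)/b,\qquad \bar h_b=h(b,b)/b,\\
h_\infty=\tfrac1nH(\bZ_1|\bW),\qquad \bar h_\infty=\tfrac1nH(\bZ_1|\bX_1,\bW).
\end{gather*}
The last two do not depend on $n$. For $1\le b\le\infty$, let
$$I_b=h_b-\bar h_b,\qquad J_b=h_1-h_b.$$
\end{defn}

Thus $I_b$ is the information per user and column between the rows and the records of a group of size $b$, while $J_b$ measures the dependence among the records alone.

\begin{lem}\label{lem:rates}
In the setting of Definition \ref{def:rates}:
\begin{enumerate}
\item For any fixed finite subcollection $\bU$ of $\bW,\bX_l,\bZ_l$, the limit $h_U=\lim\frac1nH(\bU)$ exists, and $-\frac1n\log p(\bU)\to h_U$ in probability. Moreover,
$$0\le \tfrac1nH(\bU)-h_U\le\tfrac1n\log(\sm n+1).$$
\item $h(s,t)$ is concave in $s$. Both $h(0,t)$ and $h(t,t)$ are concave in $t$.
\item $I_1\le I_b\le I_\infty$ and $I_b\ge I_\infty-H(S|A)/b$. Also $J_b\ge0$ and $|J_b-J_\infty|\le H(S,A)/b$.
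\item In the deletion model, $I_\infty=(1-\delta)I(X;Y)$ and $J_b=(1-1/b)H_2(\alpha\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
1) The collection $\bU$ on $n+n'$ columns is the componentwise concatenation of independent collections on $n$ and $n'$ columns. Hence $f_n=-\log p(\bU)\ge0$ satisfies $f_{n+n'}\le f_n+f_{n'}\circ\sigma^n$, where $\sigma$ shifts the i.i.d.\ columns. Kingman's theorem \cite{kingman} states that $f_n/n$ then converges almost surely and in mean to $\inf_n\E f_n/n$. For the upper bound, divide $kn$ columns into $k$ blocks. The concatenation and the $k$ values of $\sum S_t$ over the blocks determine $k$ independent copies of $\bU$. Take entropies and let $k\to\infty$.

2) By independence of the rows and symmetry, the $s$-th increment of $I(\bX_{[s]};\bZ_{[t]})$ equals $I(\bX_t;\bZ_{[t]},\bX_{[s-1]})$, which is nondecreasing in $s$. The entropy of the first $t$ terms of an exchangeable sequence is concave in $t$. Apply this to $(\bZ_l)$ and to $((\bX_l,\bZ_l))$.

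3) Independence of the rows gives $I(\bX_{[b]};\bZ_{[b]})\ge bI(\bX_1;\bZ_1)$. Next, $I(\bX_{[b]};\bZ_{[b]},\bW)=bnI_\infty$, and omitting $\bW$ lowers this by at most $H(\bW|\mathbf{A})=nH(S|A)$. Finally, $H(\bZ_{[b]})\le bH(\bZ_1)$ and $0\le H(\bZ_{[b]})-bnh_\infty\le H(\bW)$.

4) Given $\bW$, the channel is an erasure channel followed by $p_{Y|X}$, which gives $I_\infty$. Given $\mathbf{A}$ and the common length of the strings, all their symbols are i.i.d.\ with law $p_Y$. So $h(0,t)=H(A)+t(1-\delta)H(Y)$ and $h_\infty=(1-\delta)H(Y)$.
\end{proof}

\section{Achievable Database Growth Rates}
\label{sec:rates}

Our strategy begins with a genie, who sorts the users by group size and discloses the patterns of the large groups. A record from a large group is then matched by searching over rows and patterns together. A record from a small group is matched by searching for its whole group at once. The genie's message is short compared with the database, so we can try every possible message and use a few held-out columns to select the best result.

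\begin{thm}\label{thm:main}
For $b\ge1$, let
\begin{equation}\label{eq:Cn}
C_n(b)=\max\Big\{I_1,\min\Big\{I_b,\frac{I_b+J_b}{2-1/b}+\frac{\log b}{2n}\Big\}\Big\}.
\end{equation}
Let $B^*$ be the size of the group of a uniformly chosen record. For arbitrary group sizes and every $\epsilon>0$,
\begin{align}
\Phi_n&\ge\Pr\big(C_n(B^*)\ge R+\epsilon\big)-o(1),\label{eq:lower}\\
\Phi_n&\le\Pr\big(C_n(B^*)>R-\epsilon\big)+o(1).\label{eq:upper}
\end{align}
\end{thm}

The term $I_1$ is the rate available from a single record, and $I_b$ is the rate available when the group is known. The last term accounts for finding the group. Starting from one record, the attacker must choose $b$ rows and $b-1$ further records, which explains the denominator $(2b-1)/b$.

The joint law of $\Ca$, one record and its owner does not depend on the group sizes. So \eqref{eq:upper} with $B^*=1$ shows that no scheme treating records separately succeeds above $I_1$. In particular, in the setting of \eqref{eq:be},
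$$R_{\mathrm{BE}}\le I_1\le C_n(b)\quad\text{for all }b.$$

The proof uses two propositions. A \textit{partial matching} $M$ is a set of row--record pairs $(i,j)$ in which no row or record occurs twice. Let $\mathrm{cor}(M)$ count its pairs with $i=\pi(j)$. For $\eta\in(0,1)$, the \textit{front} $\mathcal{F}$ is the pair of databases generated by the first $n_1=\lceil(1-\eta)n\rceil$ columns. The attacker does not observe $\mathcal{F}$ exactly, since the point at which it ends within each record is unknown.

\begin{prop}\label{prop:side}
For every $\eta\in(0,1)$ there is $\lambda>0$, depending only on $\eta$ and the distributions, with the following property. If $\mathcal{M}_n$ maps each front to a nonempty list of at most $2^{\lambda mn}$ partial matchings, then
$$\Phi_n\ge\frac1m\,\E\max_{M\in\mathcal{M}_n(\mathcal{F})}\mathrm{cor}(M)-\eta-o(1).$$
\end{prop}

Consider a sequence of matching problems with $n\to\infty$. We call it \textit{regular of order $b<\infty$} if all groups have size $b$, and we then set $\beta=0$. We call it \textit{regular of order $b=\infty$} if all sizes lie in $[\bar B_n,2\bar B_n]$ with $\frac1n\log\bar B_n\to\beta$, and the attacker is also given $\bW_1,\dots,\bW_L$ (but not $G$). In both cases let $\kappa=1-1/b$.

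\begin{prop}\label{prop:class}
For a regular sequence with growth rate $R$, let
\begin{equation}\label{eq:C}
C=\max\Big\{I_1,\min\Big\{I_b,\frac{I_b+J_b+\beta}{1+\kappa}\Big\}\Big\}.
\end{equation}
Then $\Phi_n\to1$ if $R<C$, and $\Phi_n\to0$ if $R>C$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an integer $b_0$. Sort the groups into \textit{classes}, one for each size $b\le b_0$ and one for each range $(2^kb_0,2^{k+1}b_0]$, $k\ge0$. There are $O(n)$ classes, so those with fewer than $m/n^2$ users hold $o(m)$ users in total. Call the others \textit{populous}. They have growth rate $R$.

Let a genie reveal the class of every row and every record, and the patterns of all groups larger than $b_0$. Given the class labels, the classes are independent matching problems, each with a uniform owner map and a uniform grouping. Every sequence of populous classes has a regular subsequence. By Lemma \ref{lem:rates}.3, if $b_0$ is large enough, the threshold \eqref{eq:C} of that subsequence is within $\epsilon/4+o(1)$ of $C_n(B)$ for every group size $B$ in the class.

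Consider the populous classes that contain a group with $C_n(B)\le R-\epsilon$. Their matched fractions tend to zero uniformly, since otherwise a regular subsequence would contradict Proposition \ref{prop:class}. The genie can only help, so \eqref{eq:upper} follows.

For \eqref{eq:lower}, take any $\eta>0$ small enough that $R/(1-\eta)<R+\epsilon/2$, and apply the genie to the front. The front has growth rate $R/(1-\eta)$, and $C_{n_1}(B)\ge C_n(B)$. Consider the populous classes that contain a group with $C_n(B)\ge R+\epsilon$. By the same subsequence argument, their matched fractions on the front tend to one uniformly. Run an optimal scheme on each of them, and discard all guesses that use a row more than once. This removes at most one correct guess per wrong guess. The result is a partial matching $M$ with
$$\E\,\mathrm{cor}(M)\ge m\Pr\big(C_n(B^*)\ge R+\epsilon\big)-o(m).$$

The genie sends $O(m\log n)$ bits of labels and at most $m/b_0$ patterns of $O(n)$ bits each. For large $b_0$ this is less than $\lambda mn$ bits, with $\lambda$ as in Proposition \ref{prop:side}. Let $\mathcal{M}_n(\mathcal{F})$ list the outputs under all possible messages, with the empty output for an inconsistent message. Proposition \ref{prop:side} gives \eqref{eq:lower} up to a loss $\eta$, which is arbitrarily small.
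\end{proof}

\begin{cor}{(Many Deletion Patterns)}\label{cor:many}
In the deletion model, let $L=o(m)$ and $\frac1n\log L\to\rho$. Whatever the group sizes, matching is successful if
$$R<\max\big\{I_1,\ (1-\delta)I(X;Y)-[\rho-H_2(\alpha\delta)]^+\big\}.$$
If the groups have equal sizes and $R$ exceeds the right-hand side, then $\Phi_n\to0$.
\end{cor}

\begin{proof}
Let $\omega_n=\min\{n,\sqrt{m/L}\}$. Groups smaller than $m/(L\omega_n)$ hold at most $m/\omega_n=o(m)$ users. The other sizes $B$ tend to infinity and satisfy $\frac1n\log B\ge R-\rho-o(1)$. For them the last term in \eqref{eq:Cn} is at least $\frac12(I_\infty+J_\infty+R-\rho)-o(1)$, and for equal groups it converges to this value. Apply Theorem \ref{thm:main} and Lemma \ref{lem:rates}.4.
\end{proof}

In particular, the erasure rate $(1-\delta)I(X;Y)$ withstands $2^{nH_2(\alpha\delta)}$ hidden patterns. The detected deletions help here because they partly identify the group.

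As a numerical example, take noiseless uniform bits and $\delta=0.4$. For $\alpha=0$, \eqref{eq:be} gives $0.029$. Theorem \ref{thm:main} and Lemma \ref{lem:rates}.3 give at least $0.204$ for hidden groups of four, and at least $0.3$ whenever $L=o(m)$. For $\alpha=0.37$, \eqref{eq:be} gives $0.106$, while the threshold is the full erasure rate $0.6$ whenever $L=o(m)$.

\begin{cor}{(Known Groups)}
If the attacker is told which records share a group, Theorem \ref{thm:main} holds with $C_n(b)$ replaced by $I_b$.
\end{cor}

\begin{proof}
Append to $A$ an independent uniform symbol of entropy $\gamma>2R+I_\infty$. The appended strings of different groups are all distinct w.h.p., so they reveal the partition. Conversely, they can be simulated from it. This change preserves $I_b$ and adds $(1-1/b)\gamma$ to $J_b$, which makes \eqref{eq:Cn} equal to $I_b$.
\end{proof}

\begin{cor}{(No Deletion Location Information)}\label{cor:half}
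In the deletion model, let $Y=X$ be uniform on $q$ symbols, $\alpha=0$ and $\sqrt q/(\sqrt q+2)\le\delta<1$. Let all groups have a common size that tends to infinity and is $2^{o(n)}$. Then $\Phi_n\to1$ below, and $\Phi_n\to0$ above, the growth rate
$$\tfrac12(1-\delta)\log q.$$
\end{cor}

\begin{proof}
Corollary \ref{cor:many} applies with $\rho=R$, so it suffices to show $I_1\le\frac12(1-\delta)\log q$. Extend one row and its pattern to infinite length, and let $k=\lfloor(1-\delta)n\rfloor$. Conditioning each output symbol on the positions of the earlier ones gives
$$H(Y^k|X^\infty)\ge kH(Y_1|X^\infty).$$
Two independent patterns have the same first retained column with probability $a=(1-\delta)/(1+\delta)$. By Jensen's inequality,
$$H(Y_1|X^\infty)\ge-\log\E\,p(Y_1|X^\infty)=-\log\Big(a+\frac{1-a}{q}\Big).$$
On average, only $O(\sqrt n)$ of the first $k$ outputs come from columns beyond $n$. Hence $H(\bZ_1|\bX_1)\ge H(Y^k|X^\infty)-O(\sqrt n)$, and $I_1\le(1-\delta)\log(1+(q-1)a)$. The condition on $\delta$ is equivalent to $1+(q-1)a\le\sqrt q$.
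\end{proof}

The range in Corollary \ref{cor:half} contains every $\delta\in[1-1/q,1)$, the range excluded in \cite{be21}. There, hiding the groups costs the attacker exactly half of the rate.

\section{Removal of Side Information}
\label{sec:side}

This section proves Proposition \ref{prop:side}. The argument is a form of hold-out validation, akin to the use of a short hash to select a message from a decoded list \cite{guruswami}. We first need a test for one row--record pair. It compares local averages and takes a union bound over block boundaries, in the spirit of \cite{jp}. Positivity of $I_1$ for deletion channels is known \cite{jp,cubic}. We include a proof because we need a bound that holds for every fixed record, also under replications.

\begin{lem}\label{lem:test}
There is a constant $N$ such that, for $kN\le n$, some test on pairs $(\mathbf{x},\mathbf{z})$ has these properties.
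\begin{enumerate}
\item It reads only the last $kN$ entries of $\mathbf{x}$.
\item A row and its own record pass w.h.p.\ as $k\to\infty$.
\item For every fixed $\mathbf{z}$, a row with i.i.d.\ $p_X$ entries passes with probability at most $2^{-k}$.
\end{enumerate}
In particular, $I_1>0$.
\end{lem}

\begin{proof}
Choose $\nu:\mathfrak{Y}\to[-1,1]$ with $\E\nu(Y)=0$ such that $\xi(x)=\E[\nu(Y)|X=x]$ has $c=\E\xi(X)^2>0$. For a string $y$, let $V_t$ be the sum of $\nu(y_l)$ over the positions $l$ with $|l-\mu t|\le N^{2/3}$. Say that $x\in\mathfrak{X}^N$ \textit{agrees} with $y$ if
$$\sum_{t=1}^N\xi(x_t)V_t\ge\frac{c\mu N}2\quad\text{and}\quad\sum_{t=1}^NV_t^2\le N^{11/6}.$$
By Hoeffding's inequality, an i.i.d.\ block agrees with a fixed $y$ with probability at most $\zeta_N=\exp(-c^2\mu^2N^{1/6}/8)$.

Now let $y$ be generated from the block itself. Write $V_t=\sum_{t'}V_{t,t'}$, where $V_{t,t'}$ collects the symbols coming from column $t'$. Given the pattern, $V_{t,t'}$ is centered, is bounded by $\sm$, and depends only on column $t'$. Only $O(N^{5/3})$ of these sums are nonempty. Hence $\E\sum_tV_t^2=O(N^{5/3})$. The sum $\sum_{t\ne t'}\xi(X_t)V_{t,t'}$ also has second moment $O(N^{5/3})$, because terms with different sets $\{t,t'\}$ are orthogonal.

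By Kolmogorov's maximal inequality for the partial sums of $S_t$, w.h.p.\ every symbol from every column $t$ lies in the window of $V_t$. On that event $\sum_t\xi(X_t)V_{t,t}$ coincides with a sum of $N$ bounded i.i.d.\ variables of mean $c\mu$. So the block agrees with its own output w.h.p.\ as $N\to\infty$.

Fix $N$ such that this probability is at least $3/4$ and $2(\sm N+1)\sqrt{\zeta_N}\le1/2$. Split the last $kN$ entries of the row into $k$ blocks. The pair passes if some suffix of the record's string can be cut into $k$ pieces, each of length at most $\sm N$, at least half of which agree with the corresponding blocks. Property 2 follows from the law of large numbers. Property 3 follows from the union bound $(\sm N+1)^k2^k\zeta_N^{k/2}\le2^{-k}$.

Finally, take $k=\lfloor n/N\rfloor$. The data processing inequality for relative entropy gives $I(\bX_1;\bZ_1)\ge(1-o(1))k-1$ for a row and its own record, so $I_1\ge1/N$.
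\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:side}]
Use Lemma \ref{lem:test} with $k=\lfloor(n-n_1)/N\rfloor$, and set $\lambda=\eta^2/(4N)$. On inputs that are not possible fronts, let $\mathcal{M}_n$ list only the empty matching.

Call $(k_1,\dots,k_m)$ \textit{admissible} if $\sum_j|k_j-\mu n_1|\le mn^{2/3}$. The true length of each front string differs from $\mu n_1$ by $O(\sqrt n)$ in expectation. So the event $\mathcal{E}$ that the true lengths are admissible holds w.h.p. For each admissible vector, the scheme forms a tentative front by cutting $\bY_j$ after $k_j$ symbols, and cutting the rows and side information after $n_1$ symbols. It applies $\mathcal{M}_n$ to all these fronts. Among the resulting partial matchings, it selects one, $\hat M$, with the most pairs passing the test.

A tentative front may depend on the held-out columns, so we enlarge the family. Let $\mathcal{M}^+$ be the union of $\mathcal{M}_n(\mathcal{F}')$ over all $\mathcal{F}'$ obtained from $\mathcal{F}$ by truncating or extending its strings to lengths at most $\sm n$, with at most $2mn^{2/3}$ arbitrary symbols appended in total. Then $\mathcal{M}^+$ is a function of $\mathcal{F}$. On $\mathcal{E}$ it contains every matching that the scheme examines. Moreover,
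$$|\mathcal{M}^+|\le2^{\lambda mn}(\sm n+1)^m|\mathfrak{Y}|^{2mn^{2/3}}=2^{(\lambda+o(1))mn}.$$

Condition on $\pi$ and $\mathcal{F}$, and fix $M\in\mathcal{M}^+$. View each wrong pair $(i,j)\in M$ as an edge between users $i$ and $\pi(j)$. These edges form a loopless multigraph of degree at most two. So any $\eta m$ of them include at least $\eta m/3$ disjoint edges.

In a fixed set of disjoint edges, none of the rows owns any of the records. Given these records as well, the last $n-n_1$ entries of these rows are therefore still i.i.d.\ with law $p_X$. By Lemma \ref{lem:test}, the probability that some $M\in\mathcal{M}^+$ has at least $\eta m$ wrong pairs that pass is at most
$$2^{(\lambda+o(1))mn}\,2^m\,2^{-k\eta m/3}\to0.$$

Let $N_0$ count the true pairs that fail the test, so that $\E N_0=o(m)$. Let $\mathrm{pass}(M)$ count the passing pairs of $M$. W.h.p., for every $M\in\mathcal{M}_n(\mathcal{F})$,
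\begin{align*}
\mathrm{cor}(\hat M)&\ge\mathrm{pass}(\hat M)-\eta m\ge\mathrm{pass}(M)-\eta m\\
&\ge\mathrm{cor}(M)-N_0-\eta m.
\end{align*}
Extend $\hat M$ arbitrarily to a guess $\hat\pi$ and take expectations.
\end{proof}

\section{Matching Within a Size Class}
\label{sec:class}

This section proves Proposition \ref{prop:class}. Fix a regular sequence of order $b$. The number of groups has growth rate $\rho=R-\beta$. Define
\begin{align}
\Gamma&=\min\{h_1,h_b+\kappa\rho\}-\min\{\bar h_1,\bar h_b+\kappa\rho\}\label{eq:G1}\\
&=\max\big\{I_1,\min\{I_b,\ I_b+J_b-\kappa\rho\}\big\}.\label{eq:G2}
\end{align}
To check the equality, note that the two minima in \eqref{eq:G1} switch at $\kappa\rho=J_b$ and at $\kappa\rho=J_b+I_b-I_1\ge J_b$. Since $\kappa\beta=\beta$, the differences $R-\Gamma$ and $R-C$ have the same sign.

For the converse we need a decoding result that allows extra hints. \textit{User tags of rate $u$} are independent uniform strings of $\lceil nu\rceil$ bits, one per user, shown on that user's row and record. \textit{Group tags of rate $v$} are independent uniform strings of $\lceil nv\rceil$ bits, one per group, shown on all its records and, if $b=\infty$, on its pattern.

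\begin{lem}\label{lem:decode}
Fix a record $j$.
\begin{enumerate}
\item[(a)] Given user tags of rate $u\in[0,R]$ with $R-u<\Gamma$, the owner $\pi(j)$ can be found w.h.p.
\item[(b)] Let $b\ge2$. Suppose that $\pi$ and group tags of rate $v\ge0$ are given, with $\kappa(\rho-v)<\bar h_1-\bar h_b$. Then w.h.p.\ one can find the set of records in the group of $j$ if $b<\infty$, and the index $G(j)$ if $b=\infty$.
\end{enumerate}
\end{lem}

For finite $b$ we test a tuple against every way of splitting it into independent parts, as Wang and Hu \cite{wanghu} do for multi-view matching. Here a row may also be paired with the wrong record inside the tuple.

\begin{proof}
Set $v=0$ in (a) and $u=0$ in (b). Write $R_0=R-u$ and $\rho_0=\rho-v$, and condition on $(\pi,G)$ in the analysis.

Each decoder below examines candidates. Let $P$ be the law of the data of a correct candidate. The wrong candidates have finitely many laws $Q$. Say that $Q$ has \textit{exponent} $D_Q$ if, for every $\epsilon>0$, we have $\frac1n\log(P/Q)\ge D_Q-\epsilon$ w.h.p.\ under $P$. A candidate is accepted if the tags are consistent with it and its data lie in
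$$\mathcal{T}=\{w:\ Q(w)\le2^{-n(D_Q-\epsilon)}P(w)\text{ for all }Q\}.$$
Then $P(\mathcal{T})\to1$ and $Q(\mathcal{T})\le2^{-n(D_Q-\epsilon)}$. Tags are independent of the data. So, for small $\epsilon$, a family of candidates with law $Q$ is entirely rejected w.h.p.\ if the expected number of its tag-consistent members has growth rate below $D_Q$. Exponents are computed from Lemma \ref{lem:rates}.1.

\emph{Single records.} Let the candidates be rows $i$, with data $(\bX_i,\bZ_j)$. Wrong rows have growth rate $R_0$ and exponent $I_1$. This proves (a) if $R_0<I_1$. By \eqref{eq:G2}, in the rest of (a) we may assume that $b\ge2$ and
\begin{equation}\label{eq:cond}
I_1\le R_0<I_b,\qquad R_0+\kappa\rho<I_b+J_b.
\end{equation}

\emph{Order $b=\infty$.} Let the candidates be pairs $(i,g)$, with data $(\bX_i,\bW_g,\bZ_j)$. Those with only $i$ wrong have growth rate $R_0$ and exponent $I_\infty$. Those with both indices wrong have growth rate at most $R_0+\rho$ and exponent $h_1-\bar h_\infty=I_\infty+J_\infty$. So \eqref{eq:cond} gives (a). In (b) only $g$ can be wrong, with growth rate at most $\rho_0$ and exponent $\bar h_1-\bar h_\infty$.

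\emph{Order $2\le b<\infty$.} A candidate consists of distinct records $j_1=j,j_2,\dots,j_b$ and distinct rows $i_1,\dots,i_b$. It claims that the records form a group and that $i_l$ owns $j_l$. Its data are $(\bX_{i_l},\bZ_{j_l})_{l\in[b]}$.

The \textit{type} of a candidate consists of the partition $T_1,\dots,T_r$ of $[b]$ induced by $G(j_l)$, together with the set of $(l,l')$ such that $i_l=\pi(j_{l'})$. The number of types depends only on $b$. Let $O_k$ be the set of $l$ such that $i_l$ owns a record indexed by $T_k$. Put $t_k=|T_k|$ and $s_k=|O_k\cap T_k|$. Different groups have independent patterns and disjoint users. So the law of the data depends only on the type, and has the form
$$Q(\mathbf{x},\mathbf{z})=P(\mathbf{x})\prod_{k=1}^rQ_k(\mathbf{z}_{T_k}|\mathbf{x}_{O_k}).$$

Under $P$, the rows outside $T_k$ are independent of the rows and records in $T_k$. Hence $P(\mathbf{z}_{T_k}|\mathbf{x}_{O_k})=P(\mathbf{z}_{T_k}|\mathbf{x}_{O_k\cap T_k})$. The ratio of $Q_k$ to this probability has $P$-mean at most one, so it is at most $n$ w.h.p. It follows that $Q$ has exponent
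$$D_Q=\sum_{k=1}^rh(s_k,t_k)-h(b,b).$$

Let $d\le b-\sum_ks_k$ be the number of rows of the candidate that own none of its records. The other rows are determined by the records and the type. So there are $O(L^{r-1}m^d)$ candidates of this type. Each is tag-consistent with probability at most $2^{-nv(r-1)-nud}$. Since $R_0\ge0$, the type is rejected if
\begin{equation}\label{eq:phi}
\sum_{k=1}^r\phi(s_k,t_k)>\phi(b,b),
\end{equation}
where $\phi(s,t)=h(s,t)-(t-s)R_0-\rho_0$.

A concave function $\psi$ on $[b]$ lies above its chord. Since $\sum_kt_k=b$, this gives
\begin{equation}\label{eq:chord}
\sum_{k=1}^r\psi(t_k)-\psi(b)\ge\frac{r-1}{b-1}\big(b\psi(1)-\psi(b)\big).
\end{equation}

In (b) we examine only candidates with $i_l=\pi(j_l)$, so $s_k=t_k$. The function $\psi(t)=\phi(t,t)$ is concave by Lemma \ref{lem:rates}.2, and the hypothesis says that $b\psi(1)>\psi(b)$. So every type with $r\ge2$ is rejected, which proves (b).

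In (a), the three inequalities in \eqref{eq:cond} say that
\begin{gather*}
\phi(0,1)\le\phi(1,1),\qquad\phi(b,b)<\phi(0,b),\\
\phi(b,b)<b\,\phi(0,1).
\end{gather*}
Let $\psi(t)=\min\{\phi(0,t),\phi(t,t)\}$. By Lemma \ref{lem:rates}.2, $\psi$ is concave and $\phi(s,t)\ge\psi(t)$. Also $b\psi(1)>\psi(b)=\phi(b,b)$. So \eqref{eq:chord} gives \eqref{eq:phi} whenever $r\ge2$. If $r=1$ and $s_1<b$, concavity in $s$ gives
$$\phi(s_1,b)\ge\tfrac{s_1}b\phi(b,b)+\big(1-\tfrac{s_1}b\big)\phi(0,b)>\phi(b,b).$$

Thus w.h.p.\ some candidate is accepted, and every accepted candidate has $r=1$ and $s_1=b$. Its rows are then the $b$ owners of the records in the group of $j$, in some order. Since $I_1>0$, the single-record decoder finds $\pi(j)$ among them w.h.p.
\end{proof}

The converse has two steps. We first bound the remaining uncertainty about $\pi$. We then use tags to show that this uncertainty affects almost every user, an argument related to those used for all-or-nothing transitions \cite{nwz}.

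\begin{proof}[Proof of Proposition \ref{prop:class}]
If $R<C$, apply Lemma \ref{lem:decode}(a) with $u=0$. By symmetry, the error probability is the same for all records.

Now let $R>C$, so that $R>\Gamma$. For $b<\infty$, let $\Pi$ be the partition of the records into groups. For $b=\infty$, let $\Pi=G$, and condition every entropy below on the list of patterns. In both cases $\Pi$ is independent of $(\Ca,\pi)$. It is uniform on $m!/((b!)^LL!)$ values in the first case and on $m!/\prod_gB_g!$ values in the second. Up to terms $o(mn)$, we therefore have
\begin{gather*}
H(\Pi)=mn\kappa\rho,\qquad H(\Cb|\Pi)=mnh_b,\\
H(\Cb|\Pi,\Ca,\pi)=mn\bar h_b.
\end{gather*}
Together with subadditivity over the records, this gives
\begin{equation}\label{eq:Hup}
H(\Cb)\le mn\big(\min\{h_1,h_b+\kappa\rho\}+o(1)\big).
\end{equation}

Write $\mathcal{O}=(\Ca,\Cb)$. For $b\ge2$, take $v$ as in Lemma \ref{lem:decode}(b). By Fano's inequality applied to each record, the entropy of $\Pi$ given $\mathcal{O}$, $\pi$ and the group tags is $o(mn)$. Given $(\mathcal{O},\pi)$, the tags carry at most $\kappa m\lceil nv\rceil$ bits about $\Pi$. Indeed, for finite $b$ the tags on the records have entropy at most $m\lceil nv\rceil$, and exactly $L\lceil nv\rceil$ once $\Pi$ is also given. For $b=\infty$ the tags on the patterns are independent of $(\Pi,\mathcal{O},\pi)$, and those on the records add at most $m\lceil nv\rceil$ bits.

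Hence $H(\Pi|\mathcal{O},\pi)\le mn(\kappa v+o(1))$, and
\begin{align*}
H(\Cb|\Ca,\pi)&=H(\Cb|\Pi,\Ca,\pi)\\
&\qquad+H(\Pi)-H(\Pi|\mathcal{O},\pi)\\
&\ge mn\big(\bar h_b+\kappa(\rho-v)-o(1)\big).
\end{align*}
Letting $v$ decrease to the infimum of its allowed values gives
\begin{equation}\label{eq:Hlow}
H(\Cb|\Ca,\pi)\ge mn\big(\min\{\bar h_1,\bar h_b+\kappa\rho\}-o(1)\big).
\end{equation}
For $b=1$ this holds directly, as $\Pi$ is constant. Now
$$I(\pi;\mathcal{O})\le H(\Cb)-H(\Cb|\Ca,\pi)$$
and $H(\pi)=mn(R+o(1))$. So \eqref{eq:G1}, \eqref{eq:Hup} and \eqref{eq:Hlow} yield
\begin{equation}\label{eq:equiv}
H(\pi|\mathcal{O})\ge mn\big(R-\Gamma-o(1)\big).
\end{equation}

Since $\Gamma\ge I_1>0$, we may take $0<\epsilon<\Gamma$ and add user tags of rate $u=R-\Gamma+\epsilon$. Let $\bU=(U_i)$ be the tags on the rows and $\bU'=(U_{\pi(j)})$ those on the records. By Lemma \ref{lem:decode}(a) and Fano's inequality, $H(\pi|\mathcal{O},\bU,\bU')=o(mn)$.

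An optimal scheme $\hat\pi$ that does not use the tags predicts the tag of record $j$ as $U_{\hat\pi(j)}$, with average error probability at most $1-\Phi_n$. As $\bU$ is independent of $(\pi,\mathcal{O})$, Fano's inequality gives
\begin{align*}
H(\pi|\mathcal{O})=H(\pi|\mathcal{O},\bU)&\le H(\bU'|\mathcal{O},\bU)+o(mn)\\
&\le(1-\Phi_n)\,mnu+o(mn).
\end{align*}
Comparing with \eqref{eq:equiv}, we obtain
$$\limsup_{n\to\infty}\Phi_n\le\frac{\epsilon}{R-\Gamma+\epsilon}.$$
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have found the sharp matching threshold for a database whose rows undergo different, hidden column deletion patterns, for every profile of group sizes. The threshold is at least the rate \eqref{eq:be} of \cite{be21}, and it can be much larger even for small hidden groups. Only a vanishing fraction of all users can be matched at growth rates above their own thresholds. Several questions remain open. Our schemes use exhaustive search, and we do not know whether the thresholds can be attained efficiently. We have not treated growth rates exactly at a threshold. A closed form for $I_b$ with finite $b$ is unknown even for $b=1$ \cite{jp}.

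\end{document}
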